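\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Sat}{\mathbf{P}}
\newcommand{\Ty}{\mathcal{T}}

\title{\bf Modal LMI relaxations for switched systems control converge at a nearly quadratic rate, uniformly in the number of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the relaxation order at which the modal moment-sum-of-squares (SOS) hierarchy solves an optimal switching problem to a given accuracy. The modes are nonlinear polynomial vector fields with bounded trajectories, the terminal state is free, and the accumulated cost is carried as one more state. For a fixed number of modes, the error at order $d$ is $O(d^{-2+\gamma})$ for every $\gamma>0$, with a constant independent of the number of states. With $m$ modes, the order needed for a fixed accuracy is $O(\log m)$, again in any dimension. Neither sparsity nor smoothness of the value function is assumed. Examples show that the exponent $2$ and the factor $\log m$ are optimal, and that the error can be of order $1/d$ without the additional state. Dimension-free bounds are also obtained under terminal and state constraints.
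\end{abstract}

\section{Introduction}

Controlling a switched system means choosing at each instant one of $m$ vector fields, or modes, to drive a state in $\R^n$. The resulting optimal control problem is nonconvex, and local methods cannot tell how far their output is from the optimum. Claeys, Daafouz and Henrion \cite{cdh}, specializing the approach of \cite{lhpt}, attach an occupation measure to each mode. They obtain a hierarchy of linear matrix inequality (LMI) relaxations whose values increase to the global optimum.

At a given order $d$, these relaxations have a size linear in $m$ and polynomial in $n$. The real cost of the method therefore depends on the order needed for a given accuracy, which \cite{cdh} leaves open. The bounds computed there stabilize after a few orders, on systems with a handful of states. The question is whether this is to be expected, and whether the order must grow with $n$. Two lines of work bear on it.

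The first line approximates the value function by a polynomial and then applies an effective Positivstellensatz. Korda, Henrion and Jones \cite{khj} obtain in this way a rate $O(1/\log\log d)$ for discounted problems. Schlosser, Tacchi and Lazarev \cite{stl} improve it to a logarithmic rate, and to a power of $1/d$ under further assumptions. For one fixed polynomial, nearly quadratic rates are now known on the hypercube \cite{gkv} and for all Archimedean quadratic modules \cite{opt}. These do not transfer directly to control, where the polynomial to be certified changes with the accuracy and the value function has kinks. None of these estimates is uniform in $n$.

The second line concerns stability of \emph{linear} switched systems in \emph{discrete} time. Parrilo and Jadbabaie \cite{pj}, following Blondel and Nesterov \cite{bn}, show that SOS Lyapunov functions of degree $2d$ give the joint spectral radius within a factor $m^{1/(2d)}$, whatever the dimension. The underlying certificate is a sum of high powers over all switching sequences.

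In this paper, we carry the idea of summing over switching sequences to nonlinear optimal control in continuous time. The value function is never approximated. Each sequence is given a polynomial of polylogarithmic degree which predicts its cost, and a Chebyshev-type function of these predictions is summed into a barrier certificate in the sense of \cite{prajna}. The degree of the barrier is governed by the logarithm of the number of terms. We reduce this number by merging sequences with the same truncated Chen--Fliess series \cite{chen,fliess}. The resulting count is the one behind the polynomial growth of nilpotent groups \cite{wolf}.

\subsection*{Organization of the paper}

The relaxations and the main theorem are stated in \S\ref{sec:lmi}. Polynomial substitutes for the flows are built in \S\ref{sec:flows} and assembled into a certificate in \S\ref{sec:barrier}, which completes the proof. Constraints and Euclidean state spaces are treated in \S\ref{sec:ext}. The examples of \S\ref{sec:ex} give the lower bounds.

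\subsection*{Contributions}

On the theoretical side, Theorem~\ref{th:main} gives a convergence rate which is uniform in the state dimension. Together with \S\ref{sec:ex}, it determines the worst-case order for accuracy $\eps$ over all dimensions. This order is $\eps^{-1/2+o(1)}$ for fixed $m$, and $\Theta(\log m)$ for fixed small $\eps$. Theorem~\ref{th:state} gives a dimension-free bound under state constraints, with no constraint qualification.

On the practical side, it is recommended in \cite[\S5.2]{cdh} to keep integrals out of the state, so as to save variables. For the cost integral, we show that the opposite choice essentially squares the worst-case rate.

\subsection*{Preliminaries}

For a polynomial $q=\sum_\alpha q_\alpha z^\alpha$, let $\|q\|_R=\sum_\alpha|q_\alpha|R^{|\alpha|}$ and $\|q\|=\|q\|_1$. The norm of a vector of polynomials is the largest norm of a component. The cube of radius $R$ is the set $\{|z|_\infty\le R\}$.

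We use the following classical facts, see \cite{dl,pr}.
\begin{itemize}
\item A nonnegative univariate polynomial is SOS. One of degree at most $2k$ which is nonnegative on $[\alpha,\beta]$ equals $\sigma_0+(s-\alpha)(\beta-s)\sigma_1$, with $\sigma_0,\sigma_1$ SOS and both terms of degree at most $2k$ (Markov--Luk\'acs).
\item If $\deg P\le k$, then $\max|P'|\le k^2\max|P|$ on $[-1,1]$ (Markov). By duality, this also holds for polynomials with values in a normed space.
\item The Chebyshev polynomial $T_k$ is bounded by $1$ on $[-1,1]$, increases on $[1,\infty)$, and satisfies
\begin{equation}\label{eq:cheb}
\tfrac12e^{k\sqrt s}\le T_k(1+2s)\le e^{2k\sqrt s},\qquad 0\le s\le1.
\end{equation}
\item A finite-dimensional convex cone contains the integral of any integrable function with values in it.
\end{itemize}

\section{Lifted LMI relaxations}\label{sec:lmi}

\subsection{Problem statement}

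Let $m\ge2$, and consider the problem
\begin{equation}\label{eq:ocp}
\begin{array}{rcll}
p^*&=&\inf\limits_u&\displaystyle\int_0^1\sum_{j=1}^m u_j(t)\,l_j(t,x(t))\,\diff t+\psi(x(1))\\[2mm]
&&\mathrm{s.t.}&\displaystyle\dot x=\sum_{j=1}^m u_j(t)f_j(t,x),\quad x(0)=x_0,
\end{array}
\end{equation}
where $u$ is measurable with values in the unit simplex. The corresponding trajectories are called arcs. Controls with values in the vertices are the switching sequences, and by the chattering lemma they give the same infimum.

\begin{assumption}\label{as:data}
Integers $a\ge2$ and $\nu\ge2$ are given. The data are polynomials of degree at most $\nu$, with $\|f_j\|\le a$, $\|l_j\|\le1$ and $\|\psi\|\le1$. Every arc stays in $X=[-1,1]^n$ for $t\in[0,1]$.
\end{assumption}

Any polynomial problem with a finite horizon and uniformly bounded arcs takes this form after scaling. The bound $a$ applies to each component of $f_j$ separately. It is thus independent of $n$ for networks of bounded degree, and also for dense couplings of bounded total weight. The set $X$ need not be invariant, and trajectories from other points of $X$ may blow up.

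\subsection{The cost as a state}

Let $c$ be the cost accumulated so far, and put
\[
z=(t,x,c),\quad z_0=(0,x_0,0),\quad F_j=(1,f_j,l_j),\quad L_j=F_j\cdot\nabla,\quad G=c+\psi .
\]
Then $p^*=\inf G(z(1))$, and the lifted arcs stay in $K=[0,1]\times[-1,1]^{n+1}$.

Let $Q_d$ be the cone of sums $\sum_g\sigma_g\,g$, where $g$ ranges over
\[
1,\quad t(1-t),\quad 1-x_1^2,\ \dots,\ 1-x_n^2,\quad 1-c^2,
\]
each $\sigma_g$ is SOS, and $\deg\sigma_gg\le2d$. Let $Q_d^T$ be the sum of $Q_d$ and the multiples of $1-t$ of degree at most $2d$. Applied to the lifted system, the relaxation of \cite[\S3.3 and \S5.1]{cdh} reads
\begin{equation}\label{eq:sos}
p_d=\sup\bigl\{v(z_0):\ L_jv\in Q_d\ \ (j=1,\dots,m),\ \ G-v\in Q_d^T\bigr\}.
\end{equation}
Its conic dual is the moment LMI for $m$ modal measures and a terminal measure. There is no duality gap, since $v=t-C$ is strictly feasible for large $C$.

Clearly $p_d\le p^*$. If $v(t,x)$ is feasible for the relaxation without the state $c$, then $v+c$ is feasible for \eqref{eq:sos}. So lifting never weakens the bound. When all $l_j$ vanish, the two relaxations coincide.

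We shall produce feasible points in the following form.

\begin{definition}[Barrier]
A $\zeta$-barrier of order $d$ is an SOS polynomial $Z$ of degree at most $2d$ such that $Z(z_0)\le\zeta$ and $\zeta-L_jZ\in Q_d$ for all $j$.
\end{definition}

For such a $Z$, the choice $v=p-Z-\zeta(1-t)$ in \eqref{eq:sos} shows that
\begin{equation}\label{eq:use}
G-p+Z\in Q_d^T\quad\Longrightarrow\quad p_d\ge p-2\zeta .
\end{equation}

\subsection{Convergence rate}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:data} hold and let $\gamma>0$. There are constants $C_1=C_1(a,\nu,\gamma,m)$ and $C_2=C_2(a,\nu,\gamma)$, independent of $n$, such that for all $\eps\in(0,1]$ we have $p^*-p_d\le\eps$ as soon as
\[
\text{\rm(i)}\quad d\ge C_1\,\eps^{-1/2-\gamma}\qquad\text{or}\qquad
\text{\rm(ii)}\quad d\ge C_2\,\eps^{-3-\gamma}\log m .
\]
The same holds if $G$ is any polynomial with $\deg G\le\nu$ and $\|G\|\le a$.
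\end{theorem}

\section{Polynomial flows}\label{sec:flows}

This section replaces the flow of a switching sequence by a polynomial map of low degree. The errors must be certified in $Q_d$, with no dependence on $n$.

\subsection{Certified norms}

Coefficient norms grow too fast under composition, so we measure a polynomial by the best bound that can be certified for it.

\begin{definition}[Certified norm]
For $\deg q\le D$, let
\[
[q]_D=\inf\{\beta>0:\ \beta^2-q^2\in Q_D\}.
\]
\end{definition}

This quantity dominates $\max_K|q|$ and is nonincreasing in $D$.

\begin{lemma}\label{lem:norm}
The function $[\,\cdot\,]_D$ is a norm, and the following hold.
\begin{enumerate}
\item[(a)] If $\beta>[q]_D$, then $\beta\pm q\in Q_D$.
\item[(b)] $[qq']_{D+D'}\le[q]_D[q']_{D'}$.
\item[(c)] If $Y$ is a polynomial map with $[Y]_D\le R$ and $\deg q\le k$, then $[q\circ Y]_{kD}\le\|q\|_R$. In particular $[q]_k\le\|q\|$.
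\item[(d)] If $[q]_D\le R$ and $P$ is univariate with $\deg P\le k$, then $[P(q)]_{kD}\le\max_{[-R,R]}|P|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The triangle inequality, (a) and (b) follow respectively from
\begin{align*}
(\beta+\beta')^2-(q+q')^2&=\tfrac{\beta+\beta'}{\beta}(\beta^2-q^2)+\tfrac{\beta+\beta'}{\beta'}(\beta'^2-q'^2)+\tfrac{(\beta'q-\beta q')^2}{\beta\beta'},\\
2\beta(\beta\pm q)&=(\beta\pm q)^2+(\beta^2-q^2),\\
\beta^2\beta'^2-q^2q'^2&=\beta'^2(\beta^2-q^2)+q^2(\beta'^2-q'^2).
\end{align*}
Applying (b) to each monomial gives (c). The identity map has $[z]_1\le1$, because $1-t^2=(1-t)^2+2t(1-t)$. For (d), take $\beta>R$ and write the Markov--Luk\'acs representation of $\max_{[-\beta,\beta]}P^2-P^2$ on $[-\beta,\beta]$. Substitute $q$, and let $\beta$ decrease to $R$.
\end{proof}

Call a polynomial $V$ \emph{$(\Delta,b)$-tame} if $\deg V\le\Delta$ and $[V\circ Y]_{\Delta D}\le b$ for all $D$ and all $Y$ with $[Y]_D\le5$. By (c), this holds when $\deg V\le\Delta$ and $\|V\|_5\le b$.

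\begin{lemma}\label{lem:taylor}
If $V$ is $(\Delta,b)$-tame, $[Y]_D\le4$ and $[E]_D\le1$, then
\begin{align*}
[V\circ(Y+E)-V\circ Y]_{\Delta D}&\le b\Delta^2[E]_D,\\
[V\circ(Y+E)-V\circ Y-(\nabla V\circ Y)\cdot E]_{\Delta D}&\le b\Delta^4[E]_D^2 .
\end{align*}
\end{lemma}

\begin{proof}
For $E\ne0$, the map $s\mapsto V\circ(Y+sE/[E]_D)$ is a polynomial of degree at most $\Delta$ in the real variable $s$. Its norm is at most $b$ on $[-1,1]$. By Markov's inequality, its first two derivatives have norms at most $b\Delta^2$ and $b\Delta^4$. Apply Taylor's formula between $0$ and $[E]_D$.
\end{proof}

Constant maps $Y$ and $E$ are allowed here, which gives an ordinary Lipschitz bound for $V$.

\subsection{Short switching sequences}

For a word $w=j_1\cdots j_k$ in the letters $1,\dots,m$, write $|w|=k$ and $L_w=L_{j_1}\cdots L_{j_k}$. The operator $L_j$ raises degrees by at most $\nu-1$, and $\|L_jq\|_5\le a5^{\nu-1}(\deg q)\|q\|_5$. By induction,
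\begin{equation}\label{eq:lie}
\|L_wz\|_5\le|w|!\,A^{|w|}\quad\text{for }|w|\ge1,\qquad A:=\nu a5^\nu .
\end{equation}
On the cube of radius $5$, each $F_j$ is bounded by $A$ and is $A$-Lipschitz for $|\cdot|_\infty$.

Fix a block duration $h\le1/(4A)$ with $1/h$ an integer. Lifted arcs can be continued under any control up to time $1+h$, within the cube of radius $5/4$. Let $\theta=h/B$ be a time step, with $B$ a large integer, and put
\[
r=\left\lceil\frac{\log(1/\theta)}{\log(1/(2Ah))}\right\rceil,\qquad\text{so that }(2Ah)^r\le\theta .
\]
The symbol $\Lambda$ denotes a bound of the form $C\log^C(1/\theta)$, which may change from line to line. Unless stated otherwise, $C$ depends only on $a,\nu,h$, and $\theta$ is small in terms of the same parameters.

A word $\pi=j_1\cdots j_k$ stands for the switching sequence which applies $j_1$, then $j_2$, and so on, each for a time $\theta$. Its \emph{signature} is
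\[
S(\pi)=e^{\theta X_{j_1}}\cdots e^{\theta X_{j_k}}=\sum_{|w|\le r}S_w(\pi)X_w ,
\]
where $X_1,\dots,X_m$ do not commute and terms of degree above $r$ are discarded. Expanding the exponentials shows that
\begin{equation}\label{eq:sig}
|w|!\,\theta^{-|w|}S_w(\pi)\in\{0,1,\dots,k^{|w|}\},\qquad\sum_{|w|=l}S_w(\pi)=\frac{(k\theta)^l}{l!}.
\end{equation}
For $|\pi|\le B$, the truncated Chen--Fliess series of the flow is the polynomial map
\[
\Phi_\pi=\sum_{|w|\le r}S_w(\pi)\,L_wz,\qquad\deg\Phi_\pi\le\nu r .
\]

\begin{lemma}\label{lem:block}
Let $|\pi|\le B$.
\begin{enumerate}
\item[(a)] $\|\Phi_\pi-z\|_5\le1/3$ and $\|L_j\Phi_\pi\|\le2A$.
\item[(b)] If $|\pi|<B$, then $\|\Phi_{j\pi}-\Phi_\pi-\theta L_j\Phi_\pi\|\le17A^2\theta^2$.
\item[(c)] On the cube of radius $3$, the flow of $\pi$ is $2$-Lipschitz and differs from $\Phi_\pi$ by at most $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
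By \eqref{eq:lie} and \eqref{eq:sig}, the two norms in (a) are at most $\sum_{l\ge1}(Ah)^l$ and $A\sum_{l\ge0}(l+1)(Ah)^l$.

For (b), write
\[
\Phi_{j\pi}=\sum_{i+|w|\le r}\frac{\theta^i}{i!}S_w(\pi)L_j^iL_wz .
\]
The terms with $i=0$ give $\Phi_\pi$. Those with $i=1$ give $\theta L_j\Phi_\pi$, except for its part with $|w|=r$, whose norm is at most $\theta A(r+1)(Ah)^r\le A\theta^2$. The other terms have total norm at most $\sum_{i\ge2,\,l\ge0}(2A\theta)^i(2Ah)^l\le16A^2\theta^2$.

In (c), trajectories stay in the cube of radius $4$, and Gronwall's lemma gives the constant $e^{Ah}\le2$. Iterating the fundamental theorem of calculus $r+1$ times gives $\Phi_\pi$ plus a remainder, which is at most $(Ah)^{r+1}\le\theta$ by \eqref{eq:lie}.
\end{proof}

\subsection{Long switching sequences}

The maps $\Phi_\pi$ cannot be composed directly, because they enlarge the cube. We insert a saturation between them. Let
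\[
P(s)=s\sum_{i\le k/2}\binom ki\Bigl(\frac{s^2}{25}\Bigr)^i\Bigl(1-\frac{s^2}{25}\Bigr)^{k-i}.
\]
The sum is a binomial probability whose parameter is at most $9/25$ for $|s|\le3$, and at least $16/25$ for $4\le|s|\le5$. By Hoeffding's inequality, some $k=O(\log(1/\theta))$ gives
\begin{equation}\label{eq:sat}
|P(s)-s|\le\theta^2\ \text{ on }[-3,3],\qquad|P|\le4\ \text{ on }[-5,5].
\end{equation}
Let $\Sat$ apply $P$ to every coordinate.

Put $I=(1+h)/\theta$. Cut each word of length at most $I$ into blocks, \emph{starting from its end}:
\[
\pi=\pi_0\pi_1\cdots\pi_q,\qquad0\le|\pi_0|<B,\quad|\pi_1|=\dots=|\pi_q|=B .
\]
Then $q\le1+1/h$. Define
\[
Y_\pi=(\Phi_{\pi_q}\circ\Sat)\circ\cdots\circ(\Phi_{\pi_1}\circ\Sat)\circ\Phi_{\pi_0}.
\]
For $0\le i\le|\pi|$, define $Y_{\pi,i}$ by the same formula and the same cuts, after deleting all but the first $i$ letters. Factors $\Phi\circ\Sat$ whose block becomes empty are dropped. Thus $Y_{\pi,0}=z$ and $Y_{\pi,|\pi|}=Y_\pi$. Let $z_\pi(\cdot)$ be the lifted arc driven by $\pi$.

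\begin{lemma}\label{lem:flow}
Let $V$ be $(\Delta,b)$-tame and let $0\le i\le|\pi|\le I$. With $D=\Lambda\Delta$, the following hold.
\begin{enumerate}
\item[(a)] $[V\circ Y_{\pi,i}]_D\le b$.
\item[(b)] If $|\pi|<I$, then $[V\circ Y_{j\pi,i+1}-(1+\theta L_j)(V\circ Y_{\pi,i})]_D\le\Lambda b\Delta^4\theta^2$.
\item[(c)] $|V(Y_{\pi,i}(z_0))-V(z_\pi(i\theta))|\le\Lambda b\Delta^2\theta$.
\item[(d)] If $|\pi|=I$, the time component of $Y_\pi$ depends only on $t$, and is at least $1+h/2$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y_{\pi,i}=U\circ\Phi_{\pi'}$, where $\pi'$ is what remains of $\pi_0$, and $U$ is a composition of at most $1+1/h$ factors $\Phi\circ\Sat$. Suppose a map has certified norm at most $5$. After applying $\Sat$ it has certified norm at most $4$, by \eqref{eq:sat} and Lemma~\ref{lem:norm}(d). After applying $\Phi$ it has certified norm at most $13/3$, by Lemmas~\ref{lem:block}(a) and~\ref{lem:norm}(c). Each factor multiplies the order by at most $\nu r\deg P$. Hence $V\circ U$ is $(\Lambda\Delta,b)$-tame, and (a) follows.

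Since words are cut from the end, $Y_{j\pi,i+1}=U\circ Y'$ with the same $U$. Here $Y'=\Phi_{j\pi'}$ if $|\pi_0|<B-1$, and $Y'=\Phi_{j\pi'}\circ\Sat$ if $|\pi_0|=B-1$. We have $[\Sat-z]_{\deg P}\le\theta^2$. Lemma~\ref{lem:taylor}, applied to the components of $\Phi_{j\pi'}$, shows that the two expressions for $Y'$ differ by at most $\Lambda\theta^2$ in certified norm. With $Y=\Phi_{\pi'}$ and $E=\theta L_jY$, Lemma~\ref{lem:block} gives in both cases
\[
[Y]_\Lambda\le4/3,\qquad[E]_\Lambda\le2A\theta,\qquad[Y'-Y-E]_\Lambda\le\Lambda\theta^2 .
\]
Now apply Lemma~\ref{lem:taylor} to $V\circ U$, using the first estimate between $Y+E$ and $Y'$, and the second between $Y$ and $Y+E$. By the chain rule, the linear term is $\theta L_j(V\circ Y_{\pi,i})$. This proves (b).

For (c), compare the successive images of $z_0$ with the arc $z_\pi$. By Lemma~\ref{lem:block}(c) and \eqref{eq:sat}, the error is at most $\theta$ after the first block, and each factor of $U$ turns an error $\delta\le1$ into at most $2(\delta+\theta^2)+\theta$. The final error is at most $\Lambda\theta$, and Lemma~\ref{lem:taylor} concludes.

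For (d), each $\Phi$ adds exactly the duration of its block to the time coordinate. Each $\Sat$ changes this coordinate by at most $\theta^2$, since it remains in $[-3,3]$.
\end{proof}

\begin{definition}[Type]
The type of $\pi$ is $(|\pi|,S(\pi_0),\dots,S(\pi_q))$. The set of types of words of length $i$ is $\Ty_i$, and $H=\log\sum_{i=0}^I|\Ty_i|$.
\end{definition}

\begin{lemma}\label{lem:types}
The map $Y_\pi$ depends only on the type of $\pi$. For each $j$, the operation $\pi\mapsto j\pi$ induces an injection from $\Ty_i$ into $\Ty_{i+1}$. Moreover,
\[
H\le\frac{2\log m}\theta\qquad\text{and}\qquad H\le\Lambda m\,\theta^{-\mu},\quad\text{where }\mu=\frac{\log m}{\log(1/(2Ah))}.
\]
\end{lemma}

\begin{proof}
The first claim holds by construction. The second follows from $S(j\pi_0)=e^{\theta X_j}S(\pi_0)$, because $e^{\theta X_j}$ is invertible in the truncated algebra and the other blocks are unchanged.

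There are at most $m^{I+1}$ words, which gives the first bound. By \eqref{eq:sig}, the signature of a block has at most $2m^r$ coefficients, each taking at most $(B+1)^r$ values. There are at most $2+1/h$ blocks, and $m^r\le m\theta^{-\mu}$.
\end{proof}

\section{Barrier certificates}\label{sec:barrier}

\subsection{Summing over switching sequences}

The next statement is formulated for abstract index sets. The polynomial $\omega$ is zero until state constraints appear in \S\ref{sec:state}.

\begin{proposition}\label{prop:sum}
Let $b\ge1$, $0<\theta\le\eta\le1$ and $1\le I\le2/\theta$. Let $\Ty_0=\{\emptyset\},\Ty_1,\dots,\Ty_I$ be finite sets with $e^H$ elements in total, with an injection $\pi\mapsto j\pi$ from $\Ty_i$ into $\Ty_{i+1}$ for each $i<I$ and each $j$. Let $\omega\in Q_D$ satisfy $[\omega]_D\le b$, and let polynomials $W_\pi$ satisfy
\begin{enumerate}
\item[(W1)] $[W_\pi]_D\le b$,
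\item[(W2)] $[W_{j\pi}-W_\pi-\theta L_jW_\pi+\theta\omega]_D\le\eta\theta$ for $\pi\notin\Ty_I$,
\item[(W3)] $W_\pi(z_0)\ge-\eta$,
\item[(W4)] $W_\pi\in Q_D$ for $\pi\in\Ty_I$.
\end{enumerate}
Then for each $\zeta\in(0,1)$ there is a $\zeta$-barrier $Z$ of order at most
\[
C\,D\,\eta^{-1/2}\bigl(H+\log(2/(\theta\zeta))\bigr)
\]
such that $W_\emptyset+C\eta+Z$ is SOS. The constant $C$ depends only on $b$.
\end{proposition}

\begin{proof}
Put
\[
M=4(b+9),\qquad k=\Bigl\lceil\eta^{-1/2}\Bigl(H+\log\frac{4M}{\eta\theta\zeta}\Bigr)\Bigr\rceil,\qquad\delta=\frac4\eta e^{-2k\sqrt\eta},
\]
so that $M\delta e^H\le\theta\zeta$. In this proof, $Q$ stands for $Q_d$ with $d=O(kD)$. Define
\[
\varphi(s)=\int_{-1}^s(s-\rho)\,T_k(1+2\rho)^2\,\diff\rho .
\]
Then $\varphi$, $\varphi''$ and $\varphi'(s)/(1+s)$ are nonnegative polynomials on $\R$, hence SOS. Also $\varphi\le1$ on $[-1,0]$. For $s\ge2\eta$, integrating $\varphi''$ over $[\eta,2\eta]$ and using \eqref{eq:cheb} gives $\varphi'(s)\ge1/\delta$. Therefore
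\begin{equation}\label{eq:phi}
2\eta-s+\delta\varphi(s)\quad\text{is nonnegative on $\R$, hence SOS.}
\end{equation}
For $\pi\in\Ty_i$, let $s_\pi=(3\eta(i\theta-3)-W_\pi)/M$, and set
\[
Z_i=\sum_{\pi\in\Ty_i}\varphi(s_\pi),\qquad Z=M\delta\sum_{i=0}^{I-1}Z_i .
\]
By (W1) and (W3), $[s_\pi]_D\le1/4$ and $s_\pi(z_0)\in[-1/4,0]$. Thus $Z(z_0)\le M\delta e^H\le\zeta$. Substituting $s_\emptyset$ in \eqref{eq:phi} shows that $W_\emptyset+(2M+9)\eta+Z$ is SOS. It remains to bound $L_jZ$.

Fix $j$ and $\pi\notin\Ty_I$, and write $s=s_\pi$, $s'=s_{j\pi}$. By (W2),
\[
s'-s-\theta L_js=\frac\theta M(3\eta+\omega-q)\qquad\text{with }[q]_D\le\eta .
\]
Taylor's formula then gives
\begin{align*}
\varphi(s')-\varphi(s)-\theta L_j(\varphi(s))={}&(s'-s)^2\int_0^1(1-\rho)\,\varphi''(s+\rho(s'-s))\,\diff\rho\\
&+\frac\theta M\,\frac{\varphi'(s)}{1+s}\,(1+s)(3\eta+\omega-q).
\end{align*}
The first term is SOS. For the second, truncate the series of $\sqrt{1+s}$ at degree $O(k)$. By Lemma~\ref{lem:norm}(d), we obtain $1+s=y^2+y'$, where $y'$ has certified norm at most $\eta/(2b)$. Then
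\[
(1+s)(3\eta+\omega-q)=y^2\omega+3\eta+\bigl(3\eta s-(1+s)q+y'\omega\bigr).
\]
The last bracket has certified norm at most $(\frac34+\frac54+\frac12)\eta<3\eta$, so the right-hand side lies in $Q$. Hence
\[
\varphi(s_{j\pi})-\varphi(s_\pi)-\theta L_j(\varphi(s_\pi))\in Q .
\]

Sum over $\pi\in\Ty_i$. By injectivity, no term of $Z_{i+1}$ occurs twice, and the terms which do not occur are SOS. So $Z_{i+1}-Z_i-\theta L_jZ_i\in Q$. These relations telescope, and adding $Z_0$ gives
\[
Z_I-\theta L_j\sum_{i<I}Z_i\in Q .
\]

Finally, let $s=s_\pi$ with $\pi\in\Ty_I$. By (W4), $-s\in Q$, so that
\[
-s(1+s)=s^2(1+s)+(1+s)^2(-s)\in Q .
\]
The Markov--Luk\'acs representation of $1-\varphi$ on $[-1,0]$ now gives $1-\varphi(s)\in Q$. Hence $e^H-Z_I\in Q$, and $M\delta e^H/\theta-L_jZ\in Q$. This implies $\zeta-L_jZ\in Q$.
\end{proof}

\begin{corollary}\label{cor:barrier}
Let $\Psi$ satisfy $\deg\Psi\le4\nu$ and $\|\Psi\|_5\le b$, and be nonnegative along all lifted arcs up to time $1+h$. For each $\zeta\in(0,1)$ there is a $\zeta$-barrier $Z$ of order
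\[
d\le\Lambda\,\theta^{-1/2}(H+\log(1/\zeta))
\]
such that $\Psi+\Lambda\theta+Z\in Q_d^T$. Here $H$ is as in Lemma~\ref{lem:types}, and $\Lambda$ may depend on $b$. For fixed $b$, the barrier depends continuously on $\Psi$.
\end{corollary}

\begin{proof}
Let $V=\Psi+4(b+1)h^{-2}(1-t)^2$ and $W_\pi=V\circ Y_\pi$, indexed by types. Lemma~\ref{lem:flow}(a)--(c) gives (W1)--(W3), with $\|V\|_5$ in place of $b$, and with $\omega=0$, $D=\Lambda$, $\eta=\Lambda\theta$.

Let $|\pi|=I$. Then $\Psi\circ Y_\pi+b+1\in Q_D$ by Lemma~\ref{lem:flow}(a). By Lemma~\ref{lem:flow}(d), $(V-\Psi)\circ Y_\pi-b-1$ is a polynomial in $t$ which is nonnegative on $[0,1]$, so it also lies in $Q_D$. This gives (W4).

Proposition~\ref{prop:sum} applies, and $W_\emptyset-\Psi$ is a multiple of $1-t$. All parameters can be chosen in terms of $b$ rather than $\Psi$, and $Z$ is then polynomial in the coefficients of $\Psi$.
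\end{proof}

\subsection{Terminal time and proof of Theorem~\ref{th:main}}

Corollary~\ref{cor:barrier} requires an inequality at all times, whereas $G\ge p^*$ holds only at $t=1$. We may divide $G$ by $\nu a^2$, so that the polynomials $o_j:=L_jG$ satisfy $\|o_j\|\le1$. We may also assume that $\gamma\le1$ and that $\eps$ is small.

\begin{lemma}\label{lem:time}
There is $C=C(a,\nu)$ such that, along all lifted arcs up to time $1+h$,
\[
G-p^*+(1-t)\min_jo_j+C(1-t)^2\ge0 .
\]
\end{lemma}

\begin{proof}
The polynomials $L_io_j$ are bounded on the cube of radius $5$ in terms of $a$ and $\nu$. If $t\le1$, continue the arc from $z(t)$ until time $1$ with the mode minimizing $o_j(z(t))$. The final cost is at least $p^*$, and Taylor's formula gives the claim. If $t>1$, then
\begin{align*}
p^*\le G(z(1))&=G(z(t))-\int_1^t\sum_ju_j(s)\,o_j(z(s))\,\diff s\\
&\le G(z(t))-(t-1)\min_jo_j(z(t))+C(t-1)^2 .
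\end{align*}
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:main}(ii):}
Take $h=1/(4A)$. By Lemma~\ref{lem:time}, $G-p^*+C|1-t|\ge0$ along arcs. So Corollary~\ref{cor:barrier} applies to
\[
\Psi=\eps(G-p^*)+\eps^2+C^2(1-t)^2,
\]
with $b$ depending only on $a$ and $\nu$. Choose $\zeta=\eps^2$ and $\theta$ within a factor $2$ of $\eps^{2+\gamma/2}$, so that $\Lambda\theta\le\eps^2$. Then $G-p^*+2\eps+Z/\eps\in Q_d^T$, and $Z/\eps$ is an $\eps$-barrier. By \eqref{eq:use}, $p_d\ge p^*-4\eps$. The first bound of Lemma~\ref{lem:types} gives
\[
d\le\Lambda\theta^{-3/2}\log m=O(\eps^{-3-\gamma}\log m).
\]
Replacing $\eps$ by $\eps/4$ concludes.\hfill$\Box$\medskip

\noindent{\bf Proof of Theorem~\ref{th:main}(i):}
Constants may now depend on $m$ and $\gamma$. To keep the term $\min_jo_j$, which is not polynomial, we localize the vector $o=(o_1,\dots,o_m)$. For $\lambda\in[-2,2]^m$, we have $|\min_jo_j-\min_j\lambda_j|\le|o-\lambda|$ in the Euclidean norm. By Lemma~\ref{lem:time},
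\[
\Psi_\lambda=G-p^*+(1-t)\min_j\lambda_j+|o-\lambda|^2+(C+1)(1-t)^2
\]
satisfies the hypotheses of Corollary~\ref{cor:barrier}, uniformly in $\lambda$.

Choose $h$ so small that $\mu\le\gamma/4$ in Lemma~\ref{lem:types}, and $\theta$ within a factor $2$ of $\eps^{1+\gamma/2}$. If $\zeta$ is at least a fixed power of $\eps$, we obtain $\zeta$-barriers $Z_\lambda$ with
\begin{equation}\label{eq:lambda}
G-p^*+|o-\lambda|^2+\eps+Z_\lambda\in Q_{d_1}^T,\qquad d_1\le\Lambda\theta^{-1/2-\mu}=O(\eps^{-1/2-\gamma}).
\end{equation}

We remove $\lambda$ with a squared kernel, a device used in \cite{gkv} for static problems. Let
\[
\varrho(s)=\beta\,T_k\Bigl(1+\frac{\eps-s^2}9\Bigr)^2,\qquad k=\bigl\lceil5\eps^{-1/2}\log(2/\eps)\bigr\rceil,
\]
with $\beta$ chosen so that $\int_{-1}^1\varrho=1$. By \eqref{eq:cheb}, the value of $T_k$ is at least $1/\eps$ for $|s|\le\sqrt\eps/2$, so $\beta\le\eps$. Hence $\varrho\le\eps$ for $\sqrt\eps\le|s|\le3$. The upper bound in \eqref{eq:cheb} gives $\varrho<\eps^{-20}$ on $[-3,3]$. For $s\in[-1,1]$, the polynomials
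\[
M_0(s)=\int_{-2}^2\varrho(s-\tau)\,\diff\tau,\qquad M_2(s)=\int_{-2}^2(s-\tau)^2\varrho(s-\tau)\,\diff\tau
\]
therefore satisfy $1\le M_0\le1+2\eps$ and $0\le M_2\le37\eps$.

Multiply \eqref{eq:lambda} by the square $\varrho_\lambda=\prod_j\varrho(o_j-\lambda_j)$, and integrate over $\lambda$. With $d=d_1+O(k)$, we get
\[
(G-p^*+\eps)\prod_jM_0(o_j)+\sum_jM_2(o_j)\prod_{i\ne j}M_0(o_i)+\int\varrho_\lambda Z_\lambda\,\diff\lambda\ \in\ Q_d^T .
\]
By Lemma~\ref{lem:norm}, the sum of the first two terms differs from $G-p^*$ by $O(\eps)$ in certified norm, and $\eps^{-20m}-\varrho_\lambda\in Q_{O(k)}$. As $Z_\lambda$ is SOS, it follows that
\[
G-p^*+C\eps+Z\in Q_d^T,\qquad Z:=\eps^{-20m}\int Z_\lambda\,\diff\lambda .
\]
For $\zeta=4^{-m}\eps^{20m+1}$, the polynomial $Z$ is an $\eps$-barrier. By \eqref{eq:use}, $p_d\ge p^*-(C+2)\eps$ with $d=O(\eps^{-1/2-\gamma})$. Rescaling $\eps$ concludes.\hfill$\Box$

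\subsection{Computational complexity}

The relaxation of order $d$ has $m+1$ moment vectors, each with at most $(n+3)^{2d}$ entries. By Theorem~\ref{th:main}, any fixed accuracy is thus reached with an LMI of size $n^{O(\log m)}$. This is polynomial in $n$ for a fixed number of modes.

For fixed $n$ and $m$, accuracy $\eps$ is reached with moment matrices of size $\eps^{-(n+2)/2-o(1)}$. Without the state $c$, the example of \S\ref{sec:exlift}, padded with constant states, requires a size of order at least $\eps^{-(n+1)}$.

The switching sequences above serve only to show that a certificate exists, and the LMI is solved without knowledge of them. The constants are large, and we do not claim that the LMI is faster than a direct search over sequences.

\section{Extensions}\label{sec:ext}

In the first two subsections, Assumption~\ref{as:data} is kept for all arcs, admissible or not. The constrained problem is assumed feasible, and $p^*$ and $p_d$ denote its values.

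\subsection{Terminal constraints}

Impose $\bar g(x(1))=0$, where $\bar g$ is a vector of polynomials of degree at most $\nu$, scaled so that $\sum_i\|\bar g_i\|^2\le1$. The multiples of the $\bar g_i$ of degree at most $2d$ are added to $Q_d^T$.

\begin{corollary}
Suppose that $G+\lambda\cdot\bar g+\kappa|\bar g|^2\ge p^*$ at the end of every arc, for some vector $\lambda$ and some $\kappa\ge0$. Then Theorem~\ref{th:main} holds, with constants depending also on $|\lambda|$ and $\kappa$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with this terminal cost, which has degree at most $2\nu$ and norm at most $a+|\lambda|+\kappa$. It differs from $G$ by multiples of the $\bar g_i$.
\end{proof}

For the constraint $x(1)=x_T$ used in \cite{cdh}, the hypothesis holds for a dense set of reachable targets. Indeed, the optimal cost is a bounded lower semicontinuous function of $x_T$ on the compact reachable set. It therefore has a proximal subgradient on a dense subset \cite[Ch.~7]{clarke}.

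\subsection{State constraints}\label{sec:state}

Impose in addition $g_i(t,x(t))\ge0$ for $i=1,\dots,n_K$, with $\deg g_i\le\nu$ and the scaling $\|g_i\|_5<1$. The $g_i$ are added to the generators of $Q_d$. We keep the certified norm of \S\ref{sec:flows}, and the proof of Proposition~\ref{prop:sum} is unchanged.

Write $s_-=\max(-s,0)$. Let $p^*(\eps)$ be the least cost of an arc with
\[
|\bar g(x(1))|^2+\frac1{n_K}\sum_i\int_0^1g_i(t,x(t))_-^2\,\diff t\le\eps .
\]
By compactness of the set of arcs, $p^*(\eps)\to p^*$ as $\eps\to0$.

\begin{theorem}\label{th:state}
There is $C=C(a,\nu)$ such that $p^*(\eps)-\eps\le p_d\le p^*$ for all $\eps\in(0,1]$ and $d\ge C\eps^{-13}\log m$.
\end{theorem}

\begin{proof}
Take $h=1/(4A)$ and $\eps$ small. The function $s_-^2$ has a Lipschitz derivative. By Jackson's theorem \cite{dl}, there is a polynomial $J$ of degree $O(1/\eps)$ with $0\le J(s)+s_-^2\le\eps^2$ on $[-1,1]$. Put
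\[
\omega=\frac{\eps^2}{n_K}\sum_iJ(g_i),\qquad\Gamma=\frac\eps{2a}\bigl(G-p^*(\eps)\bigr)+|\bar g|^2 .
\]
By Lemma~\ref{lem:norm}, $\omega$ is $(C/\eps,1)$-tame. It belongs to $Q_{C/\eps}$, because $J\ge0$ on $[0,1]$ and $g_i(1-g_i)=g_i^2(1-g_i)+(1-g_i)^2g_i$.

The first term of $\Gamma(z(1))$ is nonnegative for arcs with violation at most $\eps$, and is at least $-\eps$ for the others. Hence $\eps^2\Gamma(z(t))-\int_0^t\omega$ is at least $-\eps^4$ at $t=1$. This function of $t$ is $C\eps^2$-Lipschitz. It follows that
\[
\Psi:=\eps^2\Gamma+2\eps^4+C'(1-t)^2\quad\text{satisfies}\quad\Psi(z(t))\ge\int_0^t\omega(z(s))\,\diff s
\]
along all arcs up to time $1+h$, for every large enough constant $C'$.

Take all words of length at most $I$ as indices, and set
\[
W_\pi=\Psi\circ Y_\pi-\theta\sum_{i<|\pi|}\omega\circ Y_{\pi,i}.
\]
Choose $\eta=\zeta=\eps^4$, $D=\Lambda/\eps$, and $\theta$ within a factor $2$ of $\eps^9$. We check the four conditions with Lemma~\ref{lem:flow}.
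\begin{itemize}
\item Part (a) gives (W1), the sum contributing at most $2$.
\item The term $i=0$ of $W_{j\pi}$ is $-\theta\omega$. Pairing its other terms with those of $W_\pi$, part (b) gives (W2), with an error $\Lambda\eps^{-4}\theta^2\le\eta\theta$.
\item Part (c) and a Riemann sum estimate give $W_\pi(z_0)\ge-\Lambda\eps^{-2}\theta$, hence (W3).
\item Part (d) gives (W4) for large $C'$, as in Corollary~\ref{cor:barrier}.
\end{itemize}
Proposition~\ref{prop:sum} yields an $\eps^4$-barrier of order $d\le\Lambda\eps^{-12}\log m$ with
\[
\frac{\eps^3}{2a}\bigl(G-p^*(\eps)\bigr)+C\eps^4+Z\in Q_d^T .
\]
By \eqref{eq:use}, $p_d\ge p^*(\eps)-C\eps$. Since $p^*(\cdot)$ is nonincreasing, replacing $\eps$ by $\eps/C$ concludes.
\end{proof}

\subsection{Switched linear-quadratic problems}

For affine modes, coefficient norms can be replaced by operator norms.

\begin{corollary}
Let $X$ be the Euclidean unit ball, described by $1-|x|^2$, and suppose that all arcs stay in $X$. Let $f_j=A_jx+b_j$ with $\|A_j\|_{\rm op}+|b_j|\le a$. Let $l_j,\psi\in\R[x]$ have degree at most $2$ and absolute value at most $1$ on $X$. Then the bounds (i) and (ii) of Theorem~\ref{th:main} hold.
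\end{corollary}

\begin{proof}
Equip the polynomials of degree at most $2$ in $x$ with the supremum norm on $X$. In the unit ball of this space, gradients are bounded by $5$ on $X$, so $L_j$ has norm at most $5a$. Choose elements $y_1,\dots,y_{n'}$ of this unit ball, including $\psi$ and the $l_j$, whose convex hull contains the ball of radius $1/2$.

The vector $y(x(t))$ solves a linear switched system satisfying Assumption~\ref{as:data} with bound $10a$. Theorem~\ref{th:main} applies to it, however large $n'$ is. Substitute $y=y(x)$ in the certificate. By the S-lemma, $1\pm y_i\in Q_1$, so $1-y_i^2\in Q_2$, and the order is at most doubled.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples satisfy Assumption~\ref{as:data}, after scaling the cost in the second one. The first two use only the pointwise inequalities, so their lower bounds hold for any positivity certificate.

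\subsection{The exponent two}

Let $n=1$, $x_0=0$, $f_{1,2}=\pm\frac12$, $l_{1,2}=0$ and $\psi=-x^2$. Then $p^*=-\frac14$, and we claim that
\[
p^*-p_d\ge\frac1{32d^2}.
\]
Let $v$ be feasible for \eqref{eq:sos}, restricted to $c=0$, with $v(0,0)=-\frac14-\delta$. Suppose that $\delta<1/(32d^2)$, and choose $\alpha$ with $2\delta<\alpha<1/(16d^2)$.

The function $v$ is nondecreasing along both modes. In particular, so is $\chi(t)=v(t,t/2-\alpha)+\frac14$ on $[0,1]$. Following the second mode from $(0,-\alpha)$ and from $(0,0)$, and using $v(1,x)\le-x^2$, we find
\[
\chi(0)\le-\alpha,\qquad\chi(\alpha)\ge-\alpha/2,\qquad\chi(1)\le\alpha .
\]
Thus $\beta:=\chi(\alpha)-\chi(0)\ge\alpha/2$, and the oscillation of $\chi$ is at most $4\beta$. As $\deg\chi\le2d$, Markov's inequality gives $|\chi'|\le16d^2\beta$. Hence $\beta\le16d^2\alpha\beta<\beta$, a contradiction.

\subsection{The need for the cost state}\label{sec:exlift}

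Let $n=1$, $x_0=0$ and $\psi=0$, with the four modes
\[
(f_j,l_j)=(1,\,1-t-x),\quad(-1,\,1-t+x),\quad(0,\,x),\quad(0,\,-x).
\]
The running cost is at least $\frac{\diff}{\diff t}((1-t)|x|)$ along any arc, and resting at the origin is free. So $p^*=0$.

Let $v(t,x)$ be feasible for the relaxation without $c$, so that $l_j+L_jv\ge0$ and $v(1,\cdot)\le0$. Write $v(0,0)=-\delta$, and let $|x|\le\frac12$. Moving to $x$ and resting there until time $\frac12$ costs $|x|/2$. Resting further until time $1$ costs $-|x|/2$. Therefore
\[
-\delta-|x|/2\le v(\tfrac12,x)\le-|x|/2 .
\]
By Bernstein's theorem \cite{dl}, the best uniform approximation of $|x|$ in degree $k$ has an error of exact order $1/k$. So $\delta=\Omega(1/d)$. With the state $c$, the error on the same problem is $O(d^{-2+\gamma})$.

\subsection{The logarithm of the number of modes}

We use the theorem of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}. There is $\gamma_0>0$ such that, for all large $n$, there is a system of equations $\xi_i\xi_k\xi_l=\beta_{ikl}\in\{\pm1\}$ with the following two properties.
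\begin{itemize}
\item Every $\xi\in\{\pm1\}^n$ violates at least a quarter of the equations.
\item There is a linear functional $\mathcal E$ on polynomials of degree at most $\gamma_0n$ which is nonnegative on squares, vanishes on multiples of each $\xi_i^2-1$, and satisfies $\mathcal E(1)=1$ and $\mathcal E(\xi_i\xi_k\xi_l)=\beta_{ikl}$ for every equation.
\end{itemize}

Let $q\ge4/\gamma_0$ be a large integer and let $m\ge2eq$. Put $s=\lfloor\log m/\log(2eq)\rfloor$ and $n=qs$. The modes are the constant vectors $f\in\{0,\pm1\}^n$ with exactly $s$ nonzero entries. There are $2^s\binom ns\le m$ of them, and modes may be repeated to reach $m$. Take $x_0=0$, no running cost, and let $\psi$ be the average of
\[
\tfrac14\bigl(x_ix_kx_l-\beta_{ikl}\,q^{-3}\bigr)^2
\]
over the equations. Assumption~\ref{as:data} holds with $a=2$ and $\nu=6$. Considering the sign vector of $x$ shows that $\psi\ge q^{-6}/16$ everywhere, so $p^*\ge q^{-6}/16$.

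We claim that $p_d\le0$ for $d\le\gamma_0n/4$. For each mode, define the square
\[
u_f(\xi)=\binom ns^{-1}\prod_{i:\,f_i\ne0}\Bigl(\frac{1+f_i\xi_i}2\Bigr)^2 .
\]
Modulo the relations $\xi_i^2=1$, we have $\sum_fu_f=1$ and $\sum_fu_f\,f=\xi/q$. Let $v$ be feasible for \eqref{eq:sos}, and put $z(t)=(t,t\xi/q,0)$. Then
\[
\frac{\diff}{\diff t}\,\mathcal E\bigl(v(z(t))\bigr)=\sum_f\mathcal E\bigl(u_f\cdot(L_fv)(z(t))\bigr)\ge0 .
\]
Indeed, all degrees are at most $2s+2d\le\gamma_0n$, and each generator of $Q_d$ reduces at $z(t)$ to a nonnegative constant. The terminal constraint gives in the same way
\[
v(z_0)\le\mathcal E\bigl(v(z(1))\bigr)\le\mathcal E\bigl(\psi(\xi/q)\bigr)=0 .
\]

Taking $q$ of order $\eps^{-1/6}$, we conclude that for small $\eps$ and large $m$, accuracy $\eps$ can require an order
\[
\Omega\Bigl(\frac{\eps^{-1/6}}{\log(1/\eps)}\,\log m\Bigr).
\]
The form of Theorem~\ref{th:main}(ii), a power of $1/\eps$ times $\log m$, is therefore the right one. We have not determined the best power. We also do not know whether the relaxation without the state $c$ converges uniformly in $n$.

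\begin{thebibliography}{99}

\bibitem{bn} V. D. Blondel, Yu. Nesterov. Computationally efficient approximations of the joint spectral radius. SIAM J. Matrix Anal. Appl. 27, 2005.

\bibitem{chen} K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. Ann. of Math. 65, 1957.

\bibitem{cdh} M. Claeys, J. Daafouz, D. Henrion. Modal occupation measures and LMI relaxations for nonlinear switched systems control. Automatica 64, 2016. arXiv:1404.4699.

\bibitem{clarke} F. Clarke. Functional Analysis, Calculus of Variations and Optimal Control. Springer, 2013.

\bibitem{dl} R. A. DeVore, G. G. Lorentz. Constructive Approximation. Springer, 1993.

\bibitem{fliess} M. Fliess. Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. Bull. Soc. Math. France 109, 1981.

\bibitem{gkv} S. Gribling, E. de Klerk, J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.

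\bibitem{grigoriev} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. 259, 2001.

\bibitem{khj} M. Korda, D. Henrion, C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. Systems Control Lett. 100, 2017.

\bibitem{lhpt} J. B. Lasserre, D. Henrion, C. Prieur, E. Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. SIAM J. Control Optim. 47, 2008.

\bibitem{pj} P. A. Parrilo, A. Jadbabaie. Approximation of the joint spectral radius using sum of squares. Linear Algebra Appl. 428, 2008.

\bibitem{pr} V. Powers, B. Reznick. Polynomials that are positive on an interval. Trans. Amer. Math. Soc. 352, 2000.

\bibitem{prajna} S. Prajna, A. Jadbabaie. Safety verification of hybrid systems using barrier certificates. Hybrid Systems: Computation and Control, 2004.

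\bibitem{stl} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

\bibitem{schoenebeck} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. IEEE Symp. Foundations of Computer Science, 2008.

\bibitem{opt} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

\bibitem{wolf} J. A. Wolf. Growth of finitely generated solvable groups and curvature of Riemannian manifolds. J. Differential Geom. 2, 1968.

\end{thebibliography}

\end{document}
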